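# Kernel Density Estimation with Sublinear Space Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019) showed that kernel densities of value at least $\tau$ can be estimated in time about $\tau^{-1/2}$ by storing about $1/\tau$ hashes next to the dataset. Later data structures are faster, but all store at least as much. We ask whether this linear overhead is necessary when the query algorithm can read the dataset but cannot rearrange it.

We show that it is not. For the Laplacian, Gaussian and Exponential kernels, overhead $\tau^{-5/6}$ suffices for the same query and preprocessing time, up to subpolynomial factors. This is one point on a tradeoff that coincides with the one known for inverting an arbitrary function, and any polynomial improvement to it would improve function inversion. For the Exponential kernel, we reduce the query exponent of Charikar et al. (2020) from $0.1$ to $1/13$ while keeping the overhead sublinear.

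## 1 Introduction

Given a kernel $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ and a dataset $X$ of $n$ points, the kernel density at a query $y$ is

$$\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}k(x,y).$$

The task is to approximate it within a factor $1\pm\epsilon$, under the promise that it is at least $\tau$. A random sample of $O(1/(\tau\epsilon^2))$ points is enough. Charikar and Siminelakis [CS17] reduced the query time to about $1/(\sqrt\tau\epsilon^2)$ using locality-sensitive hashing (LSH). Backurs, Indyk and Wagner [BIW19] kept this query time while storing only $O(1/(\tau\epsilon^2))$ hashes.

The experiments of [BIW19] measure space as *overhead*, meaning the storage used beyond the data itself. This is the relevant measure when the data already resides in a table that serves other purposes. By this measure, hashing and sampling are still far apart. Sampling needs no overhead, whereas every previous method we know with polynomially smaller dependence on $1/\tau$ needs $\Omega(1/\tau)$. This looks unavoidable, since any one of $1/\tau$ sampled points may account for the entire density, and a hash table cannot return a point that was never inserted. We ask:

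*Can the query time and the overhead both be polynomially smaller than $1/\tau$?*

Table 1: Exponents of $1/\tau$ in the query time and the overhead.

| Algorithm | Kernel | Query time | Overhead |
|---|---|---|---|
| Random sampling | any | 1 | 0 |
| [BIW19] | LSHable | 1/2 | 1 |
| [CKNS20] | Gaussian | 0.173 | $\ge1$ |
| [CKNS20] | Exponential | 0.1 | $\ge1$ |
| Theorem 1 | Laplacian, Gaussian, Exponential | 3/4 | 3/4 |
| Theorem 1 | Laplacian, Gaussian, Exponential | 1/2 | 5/6 |
| Theorem 1 | Exponential | 1/13 | 38/39 |
| Theorem 3 | LSHable | 1/2 | 8/9 |
| Theorem 4 | Gaussian | 0.173 | 0.973 |

**Our results.** The answer is yes; see Table 1. We write $\tilde O$ to hide factors polylogarithmic in $n/(\tau\epsilon)$, and $O^*$ to also hide factors $\tau^{-o(1)}$.

**Theorem 1.** *Let $k$ be the Laplacian or Gaussian kernel and $t\in[\frac29,1]$, or the Exponential kernel and $t\in[\frac1{13},1]$. Set*

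$$s=\min\{1-t/3,\ 3/2-t\}.$$

*There is a KDE data structure with the following guarantees:*

- *The preprocessing time is $O^*(d/(\tau\epsilon^2))$.*
- *The overhead is $O^*(d+\tau^{-s}/\epsilon^2)$ words.*
- *The query time is $O^*(d\,\tau^{-t}/\epsilon^2)$.*

This curve is known from cryptography. An arbitrary function $f:[N]\to[N]$ can be inverted with about $N^s$ bits of advice and $N^t$ evaluations, for the same $s$ and $t$ [FN99, GGPS23]. To our knowledge, no better exponents are known for worst-case functions. The next theorem shows that one cannot do better for KDE without improving them.

**Theorem 2.** *Suppose that one of the three kernels has a KDE data structure for $d=1$, $\epsilon=1/4$ and $n=1/\tau=2N$ that stores $S\ge1$ data-dependent bits and reads $T\ge1$ data points per query. Then every $f:[N]\to[N]$ can be inverted with $\tilde O(S)$ bits of advice and $\tilde O(T)$ evaluations, given shared randomness. In particular, $ST=\tilde\Omega(1/\tau)$.*

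Sublinear overhead does not depend on the geometry of these kernels. It already follows from the hypothesis of [BIW19], which we recall in Section 2.

**Theorem 3.** *Let $k$ be $(\frac12,M)$-LSHable, with hashing time $T_H$ and kernel evaluation time $T_k$. There is a KDE data structure with preprocessing time $O^*(M^4T_H/(\tau\epsilon^2))$ and query time $O^*(M^4(T_H+T_k)/(\sqrt\tau\epsilon^2))$. Its overhead is $O^*(M^4\tau^{-8/9}/\epsilon^2)$ words, plus the descriptions of $\tilde O(M^2\tau^{-1/4})$ hash functions.*

It is also compatible with the query time that [CKNS20] obtain by data-dependent hashing, in the parameter regime of their theorem.

**Theorem 4.** *For the Gaussian kernel with $d,1/\epsilon\le\mathrm{polylog}(1/\tau)$, there is a KDE data structure with query time $O^*(\tau^{-0.173})$ and overhead $O^*(\tau^{-0.973})$.*

These results are asymptotic, and we make no claim about practical performance. We do not prove that Theorem 1 is optimal: between its curve and the bound $s+t\ge1$ lies the open gap for function inversion.

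**Our techniques.** Following [CKNS20], we treat each scale $w$ of kernel values separately. For constant $\epsilon$, it suffices to find the points of kernel value about $w$ in a sample of size $w/\tau$. Looking up a bin of a hash table amounts to inverting the map from a sample position to its hash. This map can be evaluated by reading the dataset, so the table can be replaced by a function inversion structure, as McCauley [McC24] did for near neighbor search. With $N$ table entries and overhead $S$, a lookup then costs $(N/S)^3$.

For $w=1$ this gives query time $(\tau S)^{-3}$. For smaller $w$, symmetric LSH loses a polynomial factor, since the query must perform many such lookups. We avoid the loss by hashing asymmetrically. Each data point receives only $w^{-1/4}$ keys, and the query looks up $w^{-9/4}$ keys. There are now $w^{3/4}/\tau$ entries, and the total cost is

$$w^{-9/4}\cdot\Big(\frac{w^{3/4}}{\tau S}\Big)^3=\frac1{(\tau S)^3}.$$

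The scale cancels, with no room to spare. For the Laplacian kernel at scales near $1$, our filters give $w^{-a^2}$ query keys and $w^{-b^2}$ data keys when $a+b\ge2$. The cancellation needs $a^2+3b^2\le3$. This half-plane and this ellipse meet in the single point $(\frac32,\frac12)$. At smaller scales the hashing constraint relaxes, and we move along the ellipse.

### 1.1 Related work

The multi-scale estimator is due to Charikar, Kapralov, Nouri and Siminelakis [CKNS20]. Asymmetric hashing was applied to it in [Anon25], for tradeoffs in the regime of linear and larger space. Further LSHable kernels were found in [GW26]. Core-sets [PT18] and sketches [CS20] dispense with the dataset, but have size $\Omega(1/\tau)$.

Function inversion with preprocessing goes back to Hellman [Hel80] and Fiat and Naor [FN99]. The improvement for $t>3/4$ is from [GGPS23]; see [KK26, NS26] for recent developments. The work closest to ours is [McC24], which combines inversion with the asymmetric data structure of [ALRW17] to speed up near neighbor search in near-linear space. Reporting all preimages is studied in [McC24, BBM26] and by Dinur, Golovnev, Yan and Zhu [DGYZ26], whose applications include range counting and near neighbor search.

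Our inversion lemma is a variant of these results, and our filters follow [BDGL16, Chr17, ALRW17]. We prove both in the form we need. The new statement is that KDE admits sublinear overhead, at no polynomial loss relative to inverting a single function on $1/\tau$ inputs.

## 2 Preliminaries

**Kernel Density Estimation.** We work in the real RAM model. All data-dependent words stored in Theorem 1 are integers of $O(\log(n/(\tau\epsilon)))$ bits.

**Definition 5.** *The dataset $X$ is given as a read-only array in arbitrary order. A KDE data structure must return, for each fixed $y$ with $\mathrm{KDE}_X(y)\ge\tau$, a $(1\pm\epsilon)$-approximation with probability at least $0.9$. Its* overhead *is the number of words it stores besides $X$.*

A *sample* is a sequence of pairwise independent uniform points of $X$. It is described by a seed of $O(1)$ words, from which any entry can be located in $O(1)$ time. Rounding may perturb the sampling probabilities by a factor $1\pm\epsilon/100$, which we absorb by rescaling $\epsilon$ and $\tau$. We also assume that $1/\tau$ is a sufficiently large power of two.

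**Kernels.** The Laplacian, Gaussian and Exponential kernels are $e^{-\|x-y\|_1/\sigma}$, $e^{-\|x-y\|_2^2/\sigma^2}$ and $e^{-\|x-y\|_2/\sigma}$, for any bandwidth $\sigma>0$. A kernel is $(\frac12,M)$-*LSHable* if some random hash function $h$ satisfies, for all $x,y$,

$$M^{-1}\sqrt{k(x,y)}\le\Pr[h(x)=h(y)]\le M\sqrt{k(x,y)}.$$

**Key schemes.** We allow data points and queries to be hashed differently. A *key* is a string of $O^*(1)$ bits.

**Definition 6.** *A $(U,Q)$-key scheme for scale $w$ is a random pair of maps $A,B$ from points to lists of distinct keys, with $|A(x)|\le U$ and $|B(y)|\le Q$, such that for all $x,y$:*

1. *If $k(x,y)>w/2$, then $\Pr[A(x)\cap B(y)\neq\emptyset]\ge1/2$.*
2. *$\mathbb E|A(x)\cap B(y)|\le Q\cdot(k(x,y)+\tau)/w$.*

**Function inversion.** In the next lemma, proved in Appendix B, an evaluation of $f$ counts as one step, and $N,\ell,R$ are at most polynomial in the problem parameters.

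**Lemma 7.** *Let $f$ map $[N]$ to keys, and let $\ell,R\ge1$ be integers. In $O^*(N+R+\ell)$ steps one can build a randomized index of $O^*(N/\ell+\ell)$ words. From it, a* mark table *of $O^*(R)$ words can be generated in $O^*(R)$ steps. Given both and a fixed set $B$ of keys, one can output a subset of $f^{-1}(B)$ that contains each element of $f^{-1}(B)$ with probability at least $1/8$. The expected number of steps is*

$$O^*\big((|B|+|f^{-1}(B)|)\cdot\ell^2(1+N/R)\big).$$

## 3 The Data Structure

Fix exponents $t\in(0,1]$ and $s\in[\frac12,1]$. Set $r=\max\{s,t\}$ and $\eta=1/(1000\log_2(2/\tau))$.

The data structure has one component for each *guess* $\mu\in\{1,\frac12,\dots,\tau\}$ of the density and each *scale* $w\in\{1,\frac12,\dots,\mu\}$. The component is responsible for kernel values in $I_w=(w/2,w]$, except that $I_\mu=[0,\mu]$. Call it *small* if $w/\mu\le\tau^{-t}$. Small components are scanned. Every other component has $w=\tau^\lambda$ with $\lambda<1-t$.

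---

**Algorithm 1:** KDE by inversion

**Preprocessing.** For every pair $(\mu,w)$:

- Store the seed of an independent sample $x_1,\dots,x_m$, where $m=\lceil w/(\eta\mu\epsilon^2)\rceil$.
- If the component is not small, repeat $O(\log(1/(\eta\epsilon)))$ times independently:
  - Draw a $(U,Q)$-key scheme $(A,B)$ for scale $w$.
  - Let $f(i,j)$ be the $j$-th key of $A(x_i)$, or a dummy key if there is none.
  - Store the index of Lemma 7 for $f$, on the domain $[m]\times[U]$.

**Query.** For $\mu=1,\frac12,\dots,\tau$:

- For every $w$, collect sample positions. In a small component take all of them. Otherwise, invert $B(y)$ in every repetition and take the positions $i$ that appear.
- Let $Z_{\mu,w}=\frac1m\sum k(x_i,y)$, summed over the distinct collected $i$ with $k(x_i,y)\in I_w$.
- Let $Z_\mu=\sum_wZ_{\mu,w}$. If $Z_\mu\ge\frac32\mu$ or $\mu=\tau$, return $Z_\mu$.

---

If $t\le s$, the mark tables are stored. Otherwise each query regenerates them in temporary memory, as in [GGPS23]. In Theorem 1 this happens only for $t>3/4$.

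Write $u_+=\max\{u,0\}$. The following lemma is proved in Appendix A.

**Lemma 8.** *Let $\Gamma\ge1$. Suppose every scale $w=\tau^\lambda$ with $\lambda<1-t$ has a $(U,Q)$-key scheme with $Q\le\Gamma\tau^{-q}$ and $wU/\tau\le\Gamma\tau^{-e}$, where $q$ and $e\le1$ may depend on $\lambda$ and satisfy*

$$q+2(e-s)_++(e-r)_+\le t.\tag{1}$$

*Then Algorithm 1 is a KDE data structure. Its overhead is $O^*(\Gamma\tau^{-s}/\epsilon^2)$, plus the descriptions of $\tilde O(1)$ key schemes. Preprocessing takes $O^*(\Gamma/(\tau\epsilon^2))$ steps and a query takes $O^*(\Gamma\tau^{-t}/\epsilon^2)$ steps. Here computing one key, or one kernel value at query time, counts as a step.*

### 3.1 Keys for the Laplacian, Gaussian and Exponential Kernels

Let $(\gamma,t_0)=(1,\frac29)$ for the Laplacian and Gaussian kernels, and $(\gamma,t_0)=(2,\frac1{13})$ for the Exponential kernel. The next two lemmas are proved in Appendix C.

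**Lemma 9.** *Let $0\le\lambda\le\frac{12}{13}$, and let $a,b\in[0,2]$ satisfy*

$$a(1+z^\gamma)+b(1-z^\gamma)\ge2\sqrt{z^{\gamma-1}(1-z)}\qquad\text{for all }z\in[\lambda,1].\tag{2}$$

*Then scale $\tau^\lambda$ has a key scheme with $Q=O^*(\tau^{-a^2\lambda})$ and $U=O^*(\tau^{-b^2\lambda})$. It is described by $O^*(d)$ words, and any specified entry of $A(x)$ or $B(y)$ can be computed in time $O^*(d)$.*

**Lemma 10.** *For every $\lambda\in[0,1-t_0]$ there are $a,b\ge0$ that satisfy (2), with $a^2+3b^2=3$ and $a^2\lambda\le t_0$.*

Substituting these schemes into Lemma 8 gives Theorem 1. The calculation is in Appendix A.

## 4 From KDE to Function Inversion

We prove Theorem 2. Choose $\Delta$ with $k(0,\Delta)\le1/(20N)$. For $E\subseteq[N]$, let $X_E$ be the following array. Its $i$-th entry is $\Delta f(i)$ for $i\in E$, and $0$ for $i\in[N]\setminus E$. Its last $N$ entries are $\Delta,2\Delta,\dots,N\Delta$. Reading an entry costs at most one evaluation of $f$.

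For $z\in[N]$, the value $2N\cdot\mathrm{KDE}_{X_E}(\Delta z)$ lies in $[1,1.1]$ if $z$ has no preimage in $E$, and is at least $2$ otherwise. So the promise holds, and a $(1\pm\frac14)$-approximation tells the cases apart. Majority voting makes the error polynomially small.

We pass from decision to search by isolation, as in [GGPS23]. For $0\le j\le\lceil\log_2N\rceil+1$, use shared randomness to draw a set $E_j$ that contains each element independently with probability $2^{-j}$. If $z$ has a preimage, then for a suitable $j$ the set $E_j$ contains exactly one with constant probability. For each bit position, apply the test to the elements of $E_j$ having a $1$ there. The answers spell out the preimage, which we verify by evaluating $f$. Repeating $O(\log N)$ times, we use $\mathrm{polylog}(N)$ data structures in total.

Finally, inverting permutations of $[N]$ with $S'$ bits of advice and $T'$ evaluations requires $S'T'=\tilde\Omega(N)$ [Yao90, DTT10]. ∎

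## A Proof of Theorem 1

*Proof of Lemma 8.* Fix $y$ and let $\kappa=\mathrm{KDE}_X(y)\ge\tau$. Call a guess *valid* if $\kappa\le4\mu$. The accuracy analysis uses only the following property.

> (∗) For a valid guess, conditioned on any value of $x_i$ with $k(x_i,y)\in I_w$, position $i$ is collected with probability at least $1-\eta\epsilon$.

It holds because each repetition collects $i$ with probability at least $\frac12\cdot\frac18$.

**Accuracy.** Fix a valid guess, and let $\kappa_w$ be the contribution to $\kappa$ of the kernel values in $I_w$. If all positions were collected, $Z_\mu$ would have mean $\kappa$. By pairwise independence, its variance would be at most

$$\sum_w\frac{w\kappa_w}{m}\le\eta\epsilon^2\mu\kappa\le4\eta\epsilon^2\mu^2.$$

It would therefore be within $\epsilon\mu/4$ of $\kappa$, except with probability $64\eta$. By (∗), the missed positions contribute at most $4\eta\epsilon\mu$ in expectation, so they contribute more than $\epsilon\mu/4$ with probability at most $16\eta$. By a union bound, with probability at least $0.92$ all valid guesses satisfy $|Z_\mu-\kappa|\le\epsilon\mu/2$.

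Assume this event. The first guess is valid. If the algorithm moves past a valid guess $\mu$, then $\kappa<2\mu$, so the next guess is valid too. When it stops we have $\kappa\ge\mu$, so the error is at most $\epsilon\kappa/2$.

**Space usage and preprocessing time.** Each function $f$ has domain size $N=mU=\tilde O(\Gamma\tau^{-e}/\epsilon^2)$. Apply Lemma 7 with

$$\ell=\lceil\tau^{s-e}\rceil,\qquad R=\lceil\Gamma\tau^{-r}/\epsilon^2\rceil.$$

Since $e\le1\le2s$, the index has $O^*(\Gamma\tau^{-s}/\epsilon^2)$ words. The mark table is stored only when $r=s$, and then it obeys the same bound. Preprocessing takes $O^*(N+R+\ell)=O^*(\Gamma/(\tau\epsilon^2))$ steps. There are $\tilde O(1)$ functions in total.

**Query time.** Scanning small components and regenerating mark tables are both within the stated bound. For a valid guess, Definition 6 gives

$$\mathbb E|f^{-1}(B(y))|\le mQ(\kappa+\tau)/w=\tilde O(Q/\epsilon^2).$$

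Also, $\ell^2(1+N/R)=\tilde O(\tau^{-2(e-s)_+-(e-r)_+})$. By Lemma 7 and (1), the valid guesses together take $O^*(\Gamma\tau^{-t}/\epsilon^2)$ expected steps. Aborting after 100 times this bound adds at most $0.01$ to the failure probability. ∎

*Proof of Theorem 1.* For $\lambda<1-t$, use the scheme of Lemma 9 with the parameters of Lemma 10. Then $\Gamma=O^*(1)$, and

$$q=a^2\lambda\le\min\{t,3\lambda\},\qquad e=1-\lambda+b^2\lambda=1-q/3.$$

The definition of $s$ gives $2s+r=3-t$. We check (1) in three cases.

- If $e\le s$, its left side is $q\le t$.
- If $e\ge r$, its left side is $q+3e-2s-r=t$.
- If $s<e<r$, then $s=\frac32-t$, and its left side is $q/3+2t-1\le\lambda+2t-1<t$.

Each step takes time $O^*(d)$, so Lemma 8 gives the theorem. ∎

## B Function Inversion

We prove Lemma 7. Pad the domain so that $N=2^\nu$, and view its elements as $\nu$-bit strings. Let $K=\lceil2N/R\rceil$. If $\ell^2K>N/4$, scanning the domain is within the time bound, so assume otherwise.

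**Splitting large preimages.** A *node* is a pair $(z,p)$ of a key and a string of length at most $\nu$. It *contains* $i$ if $f(i)=z$ and $p$ is a prefix of $i$. The nodes with a given key form a binary tree.

Draw $O(\log N)$ independent batches of $R$ pairwise independent uniform elements of $[N]$, and store their seeds. The mark table lists the nodes that contain a drawn element. By Chebyshev's inequality, a batch misses a node with at least $2N/R$ elements with probability at most $1/2$. There are at most $(\nu+1)N$ nonempty nodes, so with probability at least $1-1/N$ all such large nodes are marked.

We condition on this event. A query that runs for more than $N$ steps switches to a scan, so the complementary event adds only $O^*(1)$ to the expected time.

Let $F(i)$ be the shortest unmarked node containing $i$, or the leaf $(f(i),i)$ if there is none. Every value of $F$ has at most $K$ preimages. If $f(i)=z$, then $F(i)$ is the root of the tree of $z$ or a child of one of its marked nodes. There are at most $1+2(\nu+1)|f^{-1}(z)|$ such nodes, and a depth-first search lists them. It remains to invert $F$ at one node in $O^*(\ell^2K)$ expected steps.

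**Chains.** We use $J=\lceil N/(c\ell)\rceil=O(\ell K)$ tables of $c=\lfloor N/(\ell^2K)\rfloor$ chains each. Let $g$ be a $(2\ell+2)$-wise independent function from pairs (table, node) to $[N]$. A chain in table $u$ starts at an independent uniform $i_0$ and continues by $i_{j+1}=g(u,F(i_j))$. Its *body* is $i_0,\dots,i_{\ell-1}$. We store only $(i_\ell,i_0)$, sorted by endpoint. There are at most $2N/\ell$ chains.

We take $g$ to be a random polynomial of degree at most $2\ell+1$ over a sufficiently large binary field $\mathbb F$, with its output truncated to $\nu$ bits. By [KU11, Theorem 5.1], for any constant $\delta>0$ it can be preprocessed in time and space $\ell^{1+\delta}\log^{1+o(1)}|\mathbb F|$, and then evaluated in time $\mathrm{polylog}(\ell)\log^{1+o(1)}|\mathbb F|$.

To invert a node $v$, do the following in each table $u$. Compute $v_1=g(u,v)$ and $v_{j+1}=g(u,F(v_j))$ for $j<\ell$. Replay every chain whose endpoint is among $v_1,\dots,v_\ell$, and output its body elements $i$ with $F(i)=v$. Every preimage that lies in a body is found.

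Each event below is determined by at most $2\ell+2$ adaptive evaluations of $g$, so we may treat $g$ as fully random. We use one observation. Suppose $g(u,\cdot)$ has been revealed only within a set $V$ of nodes. Until a new chain reaches $F^{-1}(V)$, each of its elements is either freshly uniform or a repeat of an earlier one. So its first $j$ elements meet $F^{-1}(V)$ with probability at most $j|V|K/N$.

**Running time.** Take $V=\{v,F(v_1),\dots,F(v_\ell)\}$. A given chain is replayed with probability at most $(\ell+1)^2K/N$. Hence at most $4$ chains per table are replayed in expectation, and the total cost is $O^*(J\ell)=O^*(\ell^2K)$.

**Success probability.** Fix $i$. A given body contains $i$ with probability at most $\ell/N$. For a lower bound, consider for each $j<\ell$ the event that $i_j=i$ and $F(i_0),\dots,F(i_j)$ are distinct. These events are disjoint, and each has probability at least

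$$\frac1N\Big(1-\binom\ell2\frac KN\Big)\ge\frac7{8N}.$$

By the observation, two bodies in the same table both contain $i$ with probability at most $(\ell/N)(\ell^2K/N)$. For different tables the probability is at most $(\ell/N)^2$.

Let $Y$ count the bodies containing $i$, and let $\rho=Jc\ell/N\ge1$. Then $\mathbb EY\ge7\rho/8$ and $\mathbb EY^2\le\rho(2+\rho)$. So $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2>1/4$. Removing the conditioning leaves probability at least $1/8$. ∎

## C Key Schemes

*Proof of Lemma 9.* Fix a constant $\theta\in(0,\frac1{30})$. We prove the bounds up to factors $\tau^{-O(\theta)}$, uniformly in $\lambda,a,b$, and the lemma follows by letting $\theta\to0$ slowly. All other implied constants in this proof may depend on $\theta$. Let $L=\ln(1/\tau)$ and $w=\tau^\lambda$. Fix $x,y$ and write $k(x,y)=\tau^D$.

**Embedding into a sphere.** As a function of $x$ and $y$, $\exp(-\theta^2D^\gamma)$ is a Laplacian or Gaussian kernel. Random Fourier features [RR07] with $O(L)$ sine–cosine pairs give a map $\phi$ into the unit sphere. By Hoeffding's inequality, with probability at least $1-\tau$,

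$$|\langle\phi(x),\phi(y)\rangle-\exp(-\theta^2D^\gamma)|\le\theta^4/2.$$

Call $\phi$ *good* in this case. Let $\alpha(v)=1-\theta^2v^\gamma$, and define $\hat D\ge0$ by $\langle\phi(x),\phi(y)\rangle=\alpha(\hat D)$. Since $u-u^2/2\le1-\exp(-u)\le u$, a good $\phi$ satisfies

$$\min\{D,1\}-\theta\le\hat D\le D+\theta.$$

**Filters.** Set $\lambda'=\lambda+2\theta<1$ and $\alpha_0=\alpha(\lambda')$. Define

$$\xi_A=\frac{\sqrt{2\lambda'}\,(a+\alpha_0b)}{\sqrt{1-\alpha_0^2}},\qquad\xi_B=\frac{\sqrt{2\lambda'}\,(b+\alpha_0a)}{\sqrt{1-\alpha_0^2}},\qquad I(\alpha)=\frac{\xi_A^2+\xi_B^2-2\alpha\xi_A\xi_B}{2(1-\alpha^2)}.$$

Substitution gives

$$I(\alpha_0)=\xi_A^2/2+b^2\lambda'=\xi_B^2/2+a^2\lambda'.$$

Let $P=\lceil\sqrt L\rceil$ and $h=L/P$. A standard Gaussian vector $g$ *accepts* the data point $x$ if $\langle g,\phi(x)\rangle\ge\xi_A\sqrt h$. It accepts the query $y$ if $\langle g,\phi(y)\rangle\ge\xi_B\sqrt h$. These events have probabilities at most $\exp(-h\xi_A^2/2)$ and $\exp(-h\xi_B^2/2)$.

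Let $p(\alpha)$ be the probability of both events when the inner product is $\alpha$. We use three facts.

- The function $p$ is nondecreasing, by Slepian's inequality.
- $p(\alpha_0)\ge\exp(-hI(\alpha_0)-O(\sqrt h))$, by integrating the density over the unit square at the corner of the acceptance region.
- $p(\alpha)\le\exp(-hI(\alpha))$ for $0\le\alpha\le\alpha_0$. This is the Chernoff bound with multipliers $\sqrt h(\xi_A-\alpha\xi_B)/(1-\alpha^2)$ and $\sqrt h(\xi_B-\alpha\xi_A)/(1-\alpha^2)$, which are nonnegative in this range.

**The scheme.** Draw $P$ blocks of $W$ independent Gaussian vectors, where $W=\exp(hI(\alpha_0)+O(\sqrt h))$ is chosen so that $Wp(\alpha_0)\ge\ln(10P)$. A key is an element of $[W]^P$, naming one vector in each block. The list $A(x)$ consists of the keys all of whose vectors accept $x$, in lexicographic order. The list $B(y)$ is defined likewise.

Both lists are product sets, and $W=\tau^{-o(1)}$. So any specified entry can be computed in time $O^*(d)$, and the description has $O^*(d)$ words.

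Let $C=(W\exp(-hI(\alpha_0)))^P=\exp(O(L^{3/4}))$. For every $\phi$, independence of the blocks gives

$$\mathbb E|A(x)|\le U_0:=C\tau^{-b^2\lambda'},\qquad\mathbb E|B(y)|\le Q_0:=C\tau^{-a^2\lambda'}.$$

Truncate the lists to at most $10U_0$ and $10Q_0$ entries.

**Property 1.** If $k(x,y)>w/2$ and $\phi$ is good, then $\hat D\le\lambda'$. With probability at least $0.9$, every block has a vector that accepts both points. Each list is truncated with probability at most $0.1$. So the lists intersect with probability at least $0.7-\tau\ge1/2$.

**Property 2.** Condition on a good $\phi$, and let $v=\min\{\hat D,1\}$. Suppose first that $v\ge\lambda'$. Write $\alpha=\alpha(v)$ and $z=\lambda'/v\in[\lambda,1]$. Then

$$\mathbb E|A(x)\cap B(y)|\le(Wp(\alpha))^P\le Q_0\,\tau^{I(\alpha)-\xi_B^2/2}.$$

We have $1-\alpha\alpha_0\ge\theta^2(1-\theta^2)(v^\gamma+\lambda'^\gamma)$ and $\alpha_0-\alpha=\theta^2(v^\gamma-\lambda'^\gamma)$. Also $(1-\alpha^2)(1-\alpha_0^2)\le4\theta^4v^\gamma\lambda'^\gamma$. Therefore, using (2) in the last step,

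$$\begin{aligned}I(\alpha)-\frac{\xi_B^2}2&=\lambda'\,\frac{[a(1-\alpha\alpha_0)+b(\alpha_0-\alpha)]^2}{(1-\alpha^2)(1-\alpha_0^2)}\\&\ge(1-\theta^2)^2\lambda'\,\frac{[a(1+z^\gamma)+b(1-z^\gamma)]^2}{4z^\gamma}\\&\ge(1-\theta^2)^2(v-\lambda').\end{aligned}$$

So the expected intersection is at most $Q_0\tau^{v-\lambda'-\theta}$. This bound also holds when $v<\lambda'$, since it then exceeds $Q_0$. As $v\ge\min\{D,1\}-\theta$, the bound is at most $Q_0\tau^{-4\theta}\max\{k(x,y),\tau\}/w$.

The event that $\phi$ is not good contributes at most $10Q_0\tau$. Thus $U=\lceil10U_0\rceil$ and $Q=11Q_0\tau^{-4\theta}$ satisfy Definition 6. ∎

*Proof of Lemma 10.* For $\gamma=2$, take $a=1/\sqrt{12}$ and $b=\sqrt{35}/6$. Then $a^2+3b^2=3$ and $a^2\lambda\le1/13$. Condition (2) asks that

$$G_{\exp}(z):=a(1+z^2)+b(1-z^2)\ge2\sqrt{z(1-z)}.$$

For $\gamma=1$, put $t=t_0$, and take $a=\min\{\frac32,\sqrt{t/\lambda}\}$ and $b=\sqrt{1-a^2/3}$. The difference between the two sides of (2) has derivative $a-b+1/\sqrt{1-z}\ge0$, so it suffices to check one point $z\le\lambda$.

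If $\lambda\le4t/9$, then $(a,b)=(\frac32,\frac12)$, and equality holds at $z=0$. Otherwise we check $z=\lambda$. After multiplying by $\sqrt\lambda$, the condition becomes

$$G_t(\lambda):=(1+\lambda)\sqrt t+(1-\lambda)\sqrt{\lambda-t/3}\ge2\sqrt{\lambda(1-\lambda)}.$$

Both $G_{\exp}$ and $G_t$ are concave. For every $c>0$, the linear function $T_c(z)=cz+(1-z)/c$ is at least $2\sqrt{z(1-z)}$. So on any interval it is enough to check $G\ge T_c$ at the two endpoints. The following table does this, with $G$ rounded down and $T_c$ rounded up. Its last two rows are used in Appendix D.

| Function | Interval | $c$ | $G$ at endpoints | $T_c$ at endpoints |
|---|---|---|---|---|
| $G_{\exp}$ | $[0,0.69]$ | $4/5$ | 1.274, 0.942 | 1.250, 0.940 |
| $G_{\exp}$ | $[0.69,1]$ | $4/7$ | 0.942, 0.577 | 0.937, 0.572 |
| $G_{2/9}$ | $[8/81,1/4]$ | $2$ | 0.659, 0.903 | 0.649, 0.875 |
| $G_{2/9}$ | $[1/4,2/5]$ | $\sqrt2$ | 0.903, 1.002 | 0.884, 0.990 |
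| $G_{2/9}$ | $[2/5,7/9]$ | $1$ | 1.002, 1.024 | 1, 1 |
| $G_{0.173}$ | $[0.692/9,1/7]$ | $3$ | 0.575, 0.725 | 0.539, 0.715 |
| $G_{0.173}$ | $[1/7,1/5]$ | $2$ | 0.725, 0.8009 | 0.715, 0.8 |

∎

## D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We apply Lemma 8 with $t=\frac12$, $s=r=\frac89$ and $\Gamma=O(M^4)$. Hash values are shortened by universal hashing, which adds at most $\tau$ to each collision probability. Let $w=\tau^\lambda$ and $k=k(x,y)$. In both cases below, $A=B$.

For $\lambda\le\frac16$, use $U=\lceil2M^2/w\rceil$ keys $(j,h_j(x),h'_j(x))$, with independent hash functions. Each key collides with probability between $k/M^2$ and $M^2k+\tau$. Definition 6 therefore holds with $Q=M^2U$. Here $q=\lambda$ and $e=1$, so the left side of (1) is $\lambda+\frac13\le\frac12$.

For $\frac16<\lambda<\frac12$, use $U=\lceil2M/\sqrt w\rceil$ keys $(j,h_j(x))$. Each key collides with probability at least $\sqrt k/M$, and at most $M\sqrt k+\tau\le2M(k+\tau)/\sqrt\tau$. Definition 6 holds with $Q=2MUw/\sqrt\tau\ge U$. Here $q=(1-\lambda)/2$ and $e=1-\lambda/2$. The left side of (1) is

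$$\frac{1-\lambda}2+3\Big(\frac19-\frac\lambda2\Big)_+,$$

which is decreasing in $\lambda$ and equals $\frac12$ at $\lambda=\frac16$. ∎

*Proof of Theorem 4.* We use [CKNS20, Theorem 2] in the following form. Consider $m'$ points in polylogarithmic dimension, and a query whose Gaussian density is within a constant factor of a known value $\mu'=m'^{-\Theta(1)}$. A data structure of size $m'\mu'^{-0.173-o(1)}$ estimates this density within $5\%$, with constant success probability above $1/2$, in expected time $\mu'^{-0.173-o(1)}$. By imposing a time limit and taking medians, we may assume that it always halts within this time and fails on such queries with probability at most $\tau$.

Run Algorithm 1 with $t=0.173$ and $s=1-t/3$. For $\lambda\le1/5$, the last two rows of the table extend Lemma 10 to this $t$. These scales are handled exactly as in Theorem 1. It remains to achieve (∗) for a component that is not small and has $w<\tau^{1/5}$.

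Split its sample into $\tilde O(1)$ blocks of $m'=\lfloor\eta\epsilon w/(200\mu)\rfloor$ points, extending the sample to fill the last block and ignoring the added positions in the estimator. Build the cited structure on each block. For each bit position $j$, also build it on the multiset obtained from the block by duplicating the points whose position has $j$-th bit $1$.

Use $\mu'=w/m'\ge\tau$. Since $w/\mu>\tau^{-t}$, we have $\mu'=m'^{-\Theta(1)}$, as required. The total space is $O^*((w/\tau)\,\tau^{-0.173})=O^*(\tau^{-0.973})$.

Fix a valid guess, and condition on a value of $x_i$ with $k(x_i,y)\in I_w$. By pairwise independence, the other points in its block have expected kernel sum at most $4\mu m'\le\eta\epsilon w/50$. With probability at least $1-0.4\eta\epsilon$, that sum is at most $w/20$.

In this event, all the densities for the block are $\Theta(\mu')$. The $j$-th duplication multiplies the kernel sum by at least $1.9$ if the $j$-th bit of $i$ is $1$, and by at most $1.1$ otherwise. Estimates within $5\%$ therefore determine $i$. Collecting the decoded position from every block gives (∗) in time $O^*(\tau^{-0.173})$, and the accuracy analysis of Appendix A applies unchanged. ∎
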